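# Median Boosting without a Lower Bound on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of median boosting deteriorate as the margin tends to zero. We show that for linear base regressors the size of the margin can be traded for precision. Suppose that the base regressors lie in a $d$-dimensional linear space and are bounded by $\Lambda$. We convert any ensemble, in polynomial time, into a localized ensemble with margin $1/\mathrm{poly}(d,\log(\Lambda/\epsilon))$ at precision $O(\sqrt{d\log d})\,\epsilon$ on every training point where a strict weighted majority was $\epsilon$-precise. The resulting generalization bound involves neither the size of the original margin nor the size of the ensemble. For $\epsilon=0$, no precision is lost and no bound $\Lambda$ is needed. For $\epsilon>0$, the loss is optimal within a factor $O(\log d)$: in the worst case, every learner needs $\exp(\Omega(d/K^2))$ examples to reach precision $K\epsilon$. We also characterize, up to constant factors in the precisions, the base classes of finite pseudodimension for which a positive margin of arbitrary size suffices for learning.

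## 1 Introduction

Kégl's MEDBOOST [1] combines base regressors by a weighted median. Its margin on a point is positive when more than half of the weight is on regressors that predict the response within $\epsilon$. In [2], Kégl extended the margin theory of ADABOOST [3] to MEDBOOST and to a localized variant with input-dependent weights, as in [4]. If margin $\rho$ is achievable, his bounds on the number of iterations and on the sample size scale as $1/\rho^2$. Later uses of median boosting also assume an edge bounded away from zero [5, 6]. Bounds that avoid the margin grow with the size of the ensemble instead [7].

In classification, a dependence on the margin is unavoidable [8], even for halfspaces [9]; see also [10]. We show that regression behaves differently. A base regressor that misses the response usually misses a competing candidate value as well, and then it casts no vote between the two. To contribute to a delicate tie, it must stay close to one of the two candidates almost everywhere. In a linear space, such regressors are severely constrained.

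In Section 2 we use this observation to amplify any positive margin to $1/(32R^2)$, where $R$ is a rank associated with the base class. The output is a localized median of the original base regressors. In Section 3 we bound $R$ for linear spaces. In Section 4 we obtain a generalization bound at margin zero, and a boosting algorithm whose cost does not depend on the edge of the base learner. We then characterize margin-free learnability for general base classes and prove that the loss of precision is nearly optimal.

Our rank resembles the eluder dimension [11]. Its analysis uses entrywise polynomials, as in Alon's bound for perturbed identity matrices [12]. A $\sqrt d$ loss of precision is also known for misspecified linear models in bandits and reinforcement learning [13, 14], and our lower bound borrows the nearly orthogonal vectors used there. In those models, a single linear function is close to the target everywhere. Here every linear function may be far from the target on almost half of the data.

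## 2 The AMPLIFY algorithm and the convergence result

Let $\mathcal H$ be a set of real-valued base regressors, and let $D_n=((x_1,y_1),\dots,(x_n,y_n))$, $n\ge2$, be the training data. We call $h$ *$\epsilon$-precise* on $(x,y)$ if $|h(x)-y|\le\epsilon$. Its *reward* $\theta^\epsilon_h(x,y)$ is $1$ in this case and $-1$ otherwise. Its *edge* under a distribution $\mathbf w$ on the data is its expected reward.

An *ensemble* is a finitely supported distribution $\boldsymbol\alpha$ on $\mathcal H$. As in [2, Section 3], with constant confidences and the 0–1 cost, its *margin at precision $\epsilon$* on $(x,y)$ is $\sum_h\alpha_h\theta_h^\epsilon(x,y)$. If this is positive, the weighted median is $\epsilon$-precise.

Fix a radius $r\ge0$, a gap $\Gamma\ge2r$, and two *anchors* $h_+,h_-\in\mathcal H$. Call $x$ *separated* if $|h_+(x)-h_-(x)|>\Gamma$. The *vote* of $h$ at a separated point is

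$$
s_h(x)=\begin{cases}+1&\text{if }|h(x)-h_+(x)|\le r,\\-1&\text{if }|h(x)-h_-(x)|\le r,\\0&\text{otherwise.}\end{cases}
$$

At all other points, set $s_h(x)=0$.

A sequence $h_1,\dots,h_k\in\mathcal H$ is a *ladder* on a set $X_0$ of separated points if, for every $t$, the function $s_{h_t}$ is not a linear combination of $s_{h_1},\dots,s_{h_{t-1}}$ on

$$
X_t=\{x\in X_0: s_{h_1}(x)\cdots s_{h_t}(x)\ne0\}.
$$

The *ladder rank* $R(\mathcal H;r,\Gamma)$ is the supremum of the lengths of ladders, over all anchors and all $X_0$.

For the rest of this section, let $r=2\epsilon$ and $\Gamma\ge4\epsilon$, and let $R\ge1$ be an integer upper bound on $R(\mathcal H;2\epsilon,\Gamma)$.

A *gate* is a $\{\pm1\}$-valued function $\phi$ specified by $g_0,\dots,g_m\in\mathcal H$, with $m\le3R^2$, as follows. Where $s_{g_1}\cdots s_{g_m}\neq0$, it is a linear threshold function of $s_{g_0},\dots,s_{g_m}$. Elsewhere it is constant. The corresponding *gated regressor* is $x\mapsto h_{\phi(x)}(x)$.

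The main step is that a gate can recover a definite edge from an arbitrarily small majority.

**Lemma 1.** *Let $(x_i)_{i\in J}$ be finitely many separated points, with signs $\sigma_i\in\{\pm1\}$ and a distribution $\mathbf w$. Suppose that $\boldsymbol\alpha\{h:s_h(x_i)=\sigma_i\}>1/2$ for every $i\in J$. Then one can find, in polynomial time, a gate with*

$$
\sum_{i\in J}w_i\sigma_i\phi(x_i)\ge\frac1{8R^2}.
$$

**Proof.** Put $\beta=1/(4R^2)$. We maintain a set $S\subseteq J$ and a ladder, starting with $S=J$ and the empty ladder. Let $U$ be the span of the votes in the ladder. For a member $h$ of the ensemble, let

$$
Z_h=\{i\in S:s_h(x_i)=0\},
$$

and call $h$ *nearly binary* if $\mathbf w(Z_h)\le\beta$.

For each nearly binary $h$, look for some $u_h\in U$ that agrees with $s_h$ on $S\setminus Z_h$.

1. If there is none, append $h$ to the ladder and delete $Z_h$ from $S$.
2. If the solution found is not $\{\pm1\}$-valued on all of $S$, delete $Z_h$ from $S$.

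After either step, recompute the sets $Z_h$ and start again. Stop when neither step is triggered.

Every vote in the ladder is nonzero on the current $S$. Hence a step of type 1 does extend the ladder, and there are at most $R$ such steps.

To count steps of type 2, consider the space of functions on $S$ spanned by $1$ and the products of two elements of $U$. Its dimension starts at 1 and increases by at most $t$ at the $t$th step of type 1. At a step of type 2, its nonzero element $u_h^2-1$ vanishes on the new $S$, so its dimension decreases. The total number of steps is therefore at most

$$
R+1+R(R+1)/2\le3R^2.
$$

At termination $\mathbf w(S)\ge1/4$, and $S$ consists exactly of the points where all regressors that triggered a step have nonzero votes. Every nearly binary $h$ has a representative $u_h\in U$ that is $\{\pm1\}$-valued on $S$ and agrees there with all its nonzero votes.

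Let $\vartheta_h(i)=1$ if $s_h(x_i)=\sigma_i$, and $-1$ otherwise. For $i\in S$,

$$
\sigma_is_h(x_i)=\vartheta_h(i)+I\{i\in Z_h\},\tag{1}
$$

and $\sigma_iu_h(x_i)\ge\vartheta_h(i)$ if $h$ is nearly binary. Let $u=\sum\alpha_hu_h$, summed over the nearly binary members, and let $b$ be the total weight of the other members.

If $b=0$, the majority assumption gives $\sigma_iu(x_i)>0$ on $S$. Thus $\operatorname{sign}u$ contributes at least $1/4$ to the required sum on $S$.

If $b>0$, draw $h$ from $\boldsymbol\alpha$ conditioned on not being nearly binary. The majority assumption gives

$$
\sigma_iu(x_i)/b+\mathbf E\vartheta_h(i)>0\qquad(i\in S).
$$

Let $\bar u$ be $u/b$ clipped to $[-1,1]$. Since $\mathbf E\vartheta_h(i)\ge-1$, we still have $\sigma_i\bar u(x_i)+\mathbf E\vartheta_h(i)\ge0$. By (1),

$$
\sum_{i\in S}w_i\sigma_i\bar u(x_i)+\mathbf E\sum_{i\in S}w_i\sigma_is_h(x_i)\ \ge\ \mathbf E\,\mathbf w(Z_h)>\beta.
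$$

So either $\bar u$ or some $s_h$ contributes more than $\beta/2$. For $\tau$ uniform on $[-1,1]$, these functions are the expectations of $\operatorname{sign}(u/b-\tau)$ and $\operatorname{sign}(s_h-\tau)$, respectively. Some threshold of $u$ or of a single vote therefore contributes more than $\beta/2$ on $S$.

Outside $S$, choose the constant sign whose contribution is nonnegative. This defines the gate. The construction only solves linear systems and searches over thresholds. ∎

Figure 1 uses this construction as the base learner of a second run of MEDBOOST, with a fixed step size.

> **AMPLIFY**$(D_n,\boldsymbol\alpha,\epsilon,\Gamma,R)$
>
> 1. Let $\mathbf w$ be uniform on the training points where $\boldsymbol\alpha$ has positive margin at precision $\epsilon$. If there are none, return any member of $\boldsymbol\alpha$.
> 2. Set $a=1/(16R^2)$. Let $T$ be the least odd integer greater than $8a^{-2}\ln n$.
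> 3. For $t=1,\dots,T$:
>    - For each pair of anchors from $\boldsymbol\alpha$, apply Lemma 1 to $\mathbf w$ conditioned on the separated points where exactly one anchor is $\epsilon$-precise. Take $\sigma_i$ to be the sign of that anchor. If these points have weight zero, use a constant gate.
>    - Let $g^{(t)}$ be the resulting gated regressor with the largest edge at precision $\Gamma+\epsilon$.
>    - Multiply each $w_i$ by $\exp\big(-\frac a2\theta^{\Gamma+\epsilon}_{g^{(t)}}(x_i,y_i)\big)$ and normalize.
> 4. Return $f=\operatorname{med}(g^{(1)},\dots,g^{(T)})$.

*Figure 1: The AMPLIFY algorithm.*

A gated regressor amounts to two base hypotheses $h_\pm$ with confidence functions $I\{\phi=\pm1\}$. Thus $f$ is a localized median in the sense of [2].

**Theorem 1.** *For every data set and every ensemble $\boldsymbol\alpha$, AMPLIFY runs for $T=O(R^4\log n)$ iterations. On each training point where $\boldsymbol\alpha$ has positive margin at precision $\epsilon$, the uniform ensemble of $g^{(1)},\dots,g^{(T)}$ has margin greater than $1/(32R^2)$ at precision $\Gamma+\epsilon$. Given the values of the base regressors on the data, the number of arithmetic operations is polynomial in $n$, $R$, and the size of $\boldsymbol\alpha$.*

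**Proof.** We first show that every $g^{(t)}$ has edge at least $a$. For $i$ in the support of $\mathbf w$, let $p_i>1/2$ be the weight of the regressors that are $\epsilon$-precise at $i$. Draw the anchors independently from $\boldsymbol\alpha$.

Consider the points where exactly one anchor is $\epsilon$-precise. At an unseparated one, both anchors are $(\Gamma+\epsilon)$-precise. At a separated one, every $\epsilon$-precise regressor is within $2\epsilon$ of the precise anchor and votes for it. Lemma 1 therefore applies, and the gate selects the precise anchor on at least a $1/2+a$ fraction of the weight of these separated points.

Adding the points where both anchors are precise, the expected weight on which the gated regressor is $(\Gamma+\epsilon)$-precise is at least

$$
\sum_iw_i\big[p_i^2+(1+2a)p_i(1-p_i)\big]
=\sum_iw_i\big[p_i+2ap_i(1-p_i)\big]\ge\frac{1+a}2 .
$$

The last step holds because $p+2ap(1-p)$ increases on $[1/2,1]$. Hence some pair of anchors gives edge at least $a$.

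By Hoeffding's lemma, every normalizing factor is at most $e^{-a^2/2+a^2/8}$. If $\rho_i$ is the final margin, multiplying the updates gives $e^{-aT\rho_i/2}\le ne^{-3a^2T/8}$. Thus

$$
\rho_i\ge\frac{3a}4-\frac{2\ln n}{aT}>\frac a2 .\qquad∎
$$

Localization is essential here. Take the points $(-1,1)$ and $(i/m,0)$, $1\le i\le m$, with affine base regressors. Give weight $m-1$ to the zero function, and weight 1 to each line joining $(-1,1)$ to another data point. After normalization, the margin at $\epsilon=0$ is $1/(2m-1)$.

No ordinary ensemble does better, even at precision $1/(8m)$. A line that is precise at $(-1,1)$ is then precise at no more than one other point, so data weights proportional to $(m-1,1,\dots,1)$ bound every edge by $1/(2m-1)$. In contrast, Theorem 1 and Theorem 2(a) below give margin $1/128$ for every $m$.

## 3 Setting the precision for linear base regressors

We now write the final precision as $\Gamma+\epsilon=K\epsilon$ and ask how large $K$ must be for the ladder rank to be small. Throughout the paper, $c$ and all implicit constants are absolute.

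**Theorem 2.** *Let $\mathcal H$ be contained in a linear space of dimension $d\ge2$.*

*(a) $R(\mathcal H;0,0)\le d$.*

*Suppose also that $|h|\le\Lambda$ for all $h\in\mathcal H$ and that $0<2\epsilon\le\Lambda$. Write $R_K=R(\mathcal H;2\epsilon,(K-1)\epsilon)$.*

*(b) If $K\ge c\sqrt{d\log d}$, then $R_K=O\big(d^2\log d\,\log(\Lambda/\epsilon)\big)$.*

*(c) If $K\ge161$, then $R_K\le\exp\big(O((d/K+\log d)\log K)\big)\log(\Lambda/\epsilon)$.*

The proof rests on two lemmas. The first says that a ladder produces a determinant that does not depend on how its zero votes are filled in.

**Lemma 2.** *For a ladder $h_1,\dots,h_k$ there are distinct points $\xi_t\in X_t$, a total order $\prec$ on them, and functions $z_t=\sum_{j\le t}c_{tj}s_{h_j}$ with $c_{tt}=1$, such that*

$$
z_t(\xi_t)\ne0,\qquad\text{and}\qquad \xi_u\prec\xi_t\ \Longrightarrow\ \xi_u\in X_t,\ z_t(\xi_u)=0.\tag{2}
$$

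*Moreover, $|\det A|\ge1$ for every real $k\times k$ matrix $A$ with $A_{tu}=s_{h_t}(\xi_u)$ whenever this vote is nonzero.*

**Proof.** Keep one point of $X_0$ for each of the finitely many vectors of votes that occur. Order these points so that every $X_t$ is an initial segment.

Construct $z_t$ inductively, starting from $s_{h_t}$. While its first nonzero position is $\xi_u$ for some $u<t$, cancel that entry with a multiple of $z_u$. Each cancellation moves the first nonzero position forward. By the definition of a ladder, the function never vanishes on all of $X_t$. The process therefore stops at a new point $\xi_t\in X_t$, which proves (2).

If $\xi_u\preceq\xi_t$, none of the votes $s_{h_j}(\xi_u)$, $j\le t$, is zero. Hence $\sum_jc_{tj}A_{ju}=z_t(\xi_u)$. These row operations preserve the determinant and make $A$ triangular with respect to $\prec$. Thus $\det A=\prod_tz_t(\xi_t)\ne0$, regardless of the free entries. Setting those entries to zero shows that this number is an integer. ∎

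**Lemma 3.** *Let $A$ and $B$ be $k\times k$ matrices with $|\det A|\ge1$ and $\operatorname{rank}B\le D$. Suppose that the entries of $A$ are bounded in absolute value by $M\ge2$, and those of $A-B$ by $1/\sqrt{8k}$. Then $k\le D\log_2(2kM)$.*

**Proof.** We may assume $k\ge2D$. The $D$ largest singular values of $A$ are at most $kM$. The squares of the others sum to at most $\|A-B\|_F^2\le k/8\le(k-D)/4$. By the arithmetic–geometric mean inequality, $1\le|\det A|\le(kM)^D2^{-(k-D)}$. ∎

**Proof of Theorem 2.** Fix a ladder. On $X_0$ define

$$
v_h=\frac{2h-h_+-h_-}{h_+-h_-}.
$$

These functions span a space $W$ of dimension at most $d$.

If $r=0$, then $v_h=s_h$ wherever $s_h\ne0$. By Lemma 2, the matrix $(v_{h_t}(\xi_u))$ is nonsingular. This proves (a).

For (b) and (c) we may assume $K\ge5$. With $\eta=4/(K-1)\le1$, we have

$$
|v_h|\le\Lambda/\epsilon\ \text{ on }X_0,\qquad |v_h-s_h|\le\eta\ \text{ wherever }s_h\ne0.\tag{3}
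$$

Call a ladder on a set $Y$ *moderate* if all its functions $v_{h_t}$ are bounded by $8d$ on $Y$. We first find a length $k_0$ that no moderate ladder can have.

*Moderate ladders in case (b).* Let $k_0=O(d\log d)$ satisfy $k_0>d\log_2(16dk_0)$. For a large enough $c$, we have $\eta\le1/\sqrt{8k_0}$. Given a moderate ladder of length $k_0$, put $B_{tu}=v_{h_t}(\xi_u)$. Obtain $A$ from $B$ by replacing each entry by the corresponding vote whenever that vote is nonzero. Lemma 2 gives $|\det A|\ge1$, which contradicts Lemma 3 with $D=d$ and $M=8d$.

*Moderate ladders in case (c).* Now $\eta\le1/40$. Let $q=\lceil20\eta d+c'\log d\rceil$ for a large constant $c'$, and let

$$
P(z)=\int_0^z(1-s^2)^q\,ds\Big/\int_0^1(1-s^2)^q\,ds.
$$

The denominator is at least $1/(q+1)$. Therefore $P$ maps the $\eta$-neighborhoods of $\pm1$ into their $\eta'$-neighborhoods, where $\eta'=(q+1)(3\eta)^{q+1}$. On $[-8d,8d]$ it is bounded by $M=(q+1)(8d)^{2q+1}$.

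Counting monomials, the matrix $B_{tu}=P(v_{h_t}(\xi_u))$ has rank at most

$$
D=\binom{d+2q+1}{2q+1}\le\Big(e+\frac{ed}{2q+1}\Big)^{2q+1}\le\Big(\frac e{20\eta}\Big)^{2q+1}.
$$

In particular, $D\eta'^2\le(q+1)^24^{-q}$. Choose $k_0=O(Dq\log d)$ with $k_0>D\log_2(2k_0M)$. Then $8k_0\eta'^2=O(q^34^{-q}\log d)$, which is at most 1 for large $c'$. Replacing entries by nonzero votes as before again contradicts Lemma 3. Here $\log k_0=O((d/K+\log d)\log K)$.

*Arbitrary ladders.* Consider the increasing sequence of symmetric convex bodies

$$
\mathcal B_t=\{v\in W:\ |v|\le2\text{ on }X_t,\ \ |v|\le\Lambda/\epsilon\text{ on }X_0\}.
$$

By (3), $v_{h_t}\in\mathcal B_t$. Also $\mathcal B_t\subseteq\frac{\Lambda}{2\epsilon}\mathcal B_0$.

Any block $h_{j+1},\dots,h_{j+k_0}$ is a ladder on $X_j$, and it cannot be moderate. So some $v\in\mathcal B_{j+k_0}$ satisfies $|v(x)|>8d$ at a point $x\in X_j$. With $\lambda=1/(4d)$, the two sets

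$$
(1-\lambda)\mathcal B_j\pm\lambda v
$$

lie in $\mathcal B_{j+k_0}$. They are disjoint, because their elements have opposite signs at $x$. Each block thus multiplies the volume by at least $2(1-\lambda)^d\ge3/2$.

The volume can grow by a factor of at most $(\Lambda/2\epsilon)^d$ in total. Hence the ladder has length $O(k_0d\log(\Lambda/\epsilon))$, which proves (b) and (c). ∎

## 4 The generalization error

Suppose now that $D_n$ is an i.i.d. sample from a distribution $\mathcal D$. We make the usual measurability assumptions and write

$$
L_t(f)=\mathbf P_{\mathcal D}\big[|f(X)-Y|>t\big].
$$

Let $\widehat L(\boldsymbol\alpha)$ be the fraction of training points on which $\boldsymbol\alpha$ has nonpositive margin at precision $\epsilon$. This fraction is bounded by the exponential loss that MEDBOOST minimizes.

**Theorem 3.** *Let $\Gamma$ and $R$ be as in Section 2, and let $\mathcal H\cup(\mathcal H-\mathcal H)$ have pseudodimension at most $p$, where $p\ge1$. For every $\mathcal D$, with probability at least $1-\delta$, simultaneously for all ensembles $\boldsymbol\alpha$, the output $f$ of AMPLIFY satisfies*

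$$
L_{\Gamma+\epsilon}(f)\le\widehat L(\boldsymbol\alpha)+O\Big(\sqrt{\widehat L(\boldsymbol\alpha)\Delta}+\Delta\Big),
\qquad \Delta=\frac{pR^6\log^2n+\log(1/\delta)}n .
$$

**Proof.** The claim is trivial if $\widehat L(\boldsymbol\alpha)=1$. Otherwise, by Theorem 1, the training error of $f$ at precision $\Gamma+\epsilon$ is at most $\widehat L(\boldsymbol\alpha)$.

Fix $2n$ labeled points. By Sauer's lemma there are $n^{O(p)}$ possibilities for the positions of the anchors relative to $y_i\pm(\Gamma+\epsilon)$, and $n^{O(p)}$ possibilities for each vector of votes. A gate uses $O(R^2)$ votes. Given these, there are $n^{O(R^2)}$ linear threshold patterns. A gated regressor therefore has $n^{O(pR^2)}$ patterns of lying below, inside, or above the tubes.

These patterns determine the errors of a median. The error sets of the possible outputs thus have shatter coefficient $\mathcal S(2n)\le n^{O(pR^2T)}$.

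The relative Vapnik–Chervonenkis inequality (see [15, Section 5]) states that, with probability $1-\delta$, every set of the family with empirical frequency $\hat\pi$ has probability at most $\hat\pi+2\sqrt{\hat\pi\Delta'}+4\Delta'$, where $\Delta'=\ln(4\mathcal S(2n)/\delta)/n$. Substituting $T=O(R^4\log n)$ completes the proof. ∎

The original median does not satisfy this bound. Let $X$ be uniform on the unit sphere of $\mathbb R^{d-1}$, $d\ge3$, and let $Y=0$. Give weight $n-1$ to the zero function and weight 1 to each function $1-\langle x_i,\cdot\rangle$. All training margins are positive at $\epsilon=0$. Yet the median at $X$ is $\min_i(1-\langle x_i,X\rangle)$, which exceeds $1/2$ with probability at least $1-ne^{-(d-1)/8}$.

Call $\mathcal D$ *$\epsilon$-boostable* if almost surely every finite sample admits an ensemble whose margins are all positive. By the minimax theorem, this means that every weighting of the sample admits a base regressor with positive edge. No uniform lower bound on that edge is assumed.

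**Corollary 1.** *Let $\mathcal H$ and $K$ be as in Theorem 2(b), and let $\mathcal D$ be $\epsilon$-boostable. Suppose that a base learner returns a regressor with positive edge for every weighting of the sample. Then, with probability $1-\delta$, one obtains $f$ with $L_{K\epsilon}(f)\le\zeta$ using*

$$
\mathrm{poly}\big(d,\ \log(\Lambda/\epsilon),\ 1/\zeta,\ \log(1/\delta)\big)
$$

*examples, base learner calls, regressor evaluations, and arithmetic operations. For $\epsilon=0$, the same holds for $L_0(f)$, without boundedness and without the parameter $\log(\Lambda/\epsilon)$.*

**Proof.** Here $p\le d$. By Theorems 1–3, it suffices to find an ensemble with $\widehat L=0$ in $\mathrm{poly}(n)$ steps. The polytope

$$
\Big\{\mathbf w\ge0:\ \sum_iw_i=1,\ \ \sum_iw_i\theta_h^\epsilon(x_i,y_i)\le0\ \text{ for all }h\in\mathcal H\Big\}
$$

is empty. Its constraints have coefficients in $\{0,\pm1\}$, and the base learner provides a separation oracle. The ellipsoid method decides emptiness of such a polytope in $\mathrm{poly}(n)$ steps [16, Chapter 6].

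The same run is valid for the polytope defined by only the returned regressors, so that polytope is empty too. By duality, these regressors support an ensemble with positive margins, which linear programming finds. ∎

For a general base class, two anchors also determine whether learning is possible at all. Define the *vote dimension* $V(\mathcal H;r,\Gamma)$ as the largest number of points, separated by a common pair of anchors, on which every sign pattern $\sigma$ has an ensemble with $\boldsymbol\alpha\{h:s_h(x)=\sigma(x)\}>1/2$ at each point. It is infinite if there is no largest number.

**Theorem 4.** *Let $\mathcal H$ have pseudodimension at most $p$, where $1\le p<\infty$.*

*(a) If $\Gamma\ge4\epsilon$ and $V=V(\mathcal H;2\epsilon,\Gamma)$ is finite, then some learner, not necessarily efficient, achieves for every $\epsilon$-boostable distribution, with probability $1-\delta$,*

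$$
L_{\Gamma+\epsilon}(f)=O\Big(\frac{(V+p)\log^2n+\log(1/\delta)}n\Big).
$$

*(b) If $\Gamma\ge2\epsilon$ and $n\le V(\mathcal H;\epsilon,\Gamma)/2$, then every learner has $\mathbf EL_{\Gamma/2}(f)\ge1/4$ for some $\epsilon$-boostable distribution.*

**Proof.** (a) Fix a weighting of the sample. Some regressor is $\epsilon$-precise on a set of weight greater than $1/2$. The error sets of $\mathcal H$ have VC dimension $O(p)$, so the weighting conditioned on this set has a $0.02$-net of size $O(p)$. Choose, by a fixed rule, a regressor $h_+$ that is precise on the net. It is precise on weight at least $0.49$. Choose $h_-$ in the same way for the remaining weight, if any. At least one anchor is then precise on weight at least $1-0.51^2>0.73$.

For these anchors, the strict majorities of votes form a partial concept class of VC dimension at most $V$. As in Theorem 1, this class realizes the signs $\sigma_i$ at the separated points with a precise anchor. The one-inclusion predictor for such a class has expected error at most $V/(m+1)$ from $m$ realizable examples [17]. Hence some $10V$ examples specify a choice between the anchors that is correct on at least $0.9$ of the weight of these points.

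Thus $O(V+p)$ examples specify a regressor that is $(\Gamma+\epsilon)$-precise on weight at least $0.65$. The updates of Figure 1, with $a=0.3$, produce a median of $O(\log n)$ such regressors that is precise on the whole sample. It is determined by a list of $k=O((V+p)\log n)$ examples and $O(k)$ bits. A consistent predictor with such a description has error $O((k\log n+\log(1/\delta))/n)$ with probability $1-\delta$ [18].

(b) Take the uniform distribution on $2n$ points as in the definition, with responses $h_{\sigma(x)}(x)$ for uniformly random $\sigma$. Each such distribution is $\epsilon$-boostable. The test point is unseen with probability at least $1/2$. Its two possible responses are then equally likely, and no prediction is within $\Gamma/2$ of both. ∎

The next lemma shows that ladders obstruct learning as soon as reflections of base regressors are available.

**Lemma 4.** $V(\mathcal H+\mathcal H-\mathcal H;r,\Gamma)\ge R(\mathcal H;r,\Gamma)$.

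**Proof.** The reflection $h_++h_--h$ has vote $-s_h$. Take the points and coefficients of Lemma 2, and fix signs $\sigma_1,\dots,\sigma_k$.

For each $t$, form a group of regressors as follows. For every $j\le t$, give weight $|c_{tj}|$ to $h_j$ or to its reflection, choosing so that the total vote of the group is $\sigma_t\operatorname{sign}(z_t(\xi_t))\,z_t$. By (2), no member of this group has a zero vote at any $\xi_u\preceq\xi_t$. The group is exactly tied at each $\xi_u\prec\xi_t$, and has a strict majority for $\sigma_t$ at $\xi_t$.

Scale the groups in increasing order of $\prec$, so that the surplus of each at its own point exceeds the total weight of the preceding groups. Their normalized union has the required majority at every point. ∎

**Theorem 5.** *Let $d\ge2$, $K\ge1$, and $\Lambda\ge9K\epsilon>0$. Let $\mathcal H$ consist of the affine functions on the unit ball of $\mathbb R^{d-1}$ that are bounded by $\Lambda$. If*

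$$
n\le\frac12\Big\lfloor e^{(d-1)/(36K^2)}\Big\rfloor\Big\lfloor\log_{3K}\frac\Lambda{3\epsilon}\Big\rfloor,
$$

*then every learner has $\mathbf EL_{K\epsilon}(f)\ge1/4$ for some $\epsilon$-boostable distribution.*

**Proof.** Denote the two integer factors by $N$ and $J$. Two independent uniform vectors from $\{\pm(d-1)^{-1/2}\}^{d-1}$ have inner product exceeding $1/(3K)$ in absolute value with probability at most $2e^{-(d-1)/(18K^2)}$. By a union bound, there are unit vectors $e_1,\dots,e_N$ with $|\langle e_i,e_{i'}\rangle|\le1/(3K)$ for $i\ne i'$.

Take $r=\epsilon$, $\Gamma=2K\epsilon$, and the constant anchors $h_-=0$ and $h_+=3K\epsilon$. For $1\le i\le N$ and $1\le j\le J$, put

$$
x_{ij}=(3K)^{1-j}e_i,\qquad h_{ij}(x)=\epsilon(3K)^j\langle e_i,x\rangle.
$$

List the $h_{ij}$ in order of increasing $j$. Every regressor before $h_{ij}$ votes $-1$ both at the origin and at $x_{ij}$. The regressor $h_{ij}$ votes $-1$ at the origin and $+1$ at $x_{ij}$. The list is therefore a ladder of length $NJ$.

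Its members and anchors are bounded by $\Lambda/3$. Lemma 4, applied to the affine functions with that bound, gives $V(\mathcal H;\epsilon,2K\epsilon)\ge NJ$. Now apply Theorem 4(b). ∎

Thus a polynomial sample size requires $K=\Omega(\sqrt{d/\log d})$, while $K=O(\sqrt{d\log d})$ suffices. For constant $K\ge161$, Theorems 2(c), 3, and 5 show that the worst-case dependence on $d$ is $e^{\Theta(d)}$. Theorem 5 also shows that a dependence on $\log(\Lambda/\epsilon)$ is necessary when $\epsilon>0$.

## 5 Conclusion

For bounded linear base regressors, any positive margin can be amplified by localization, so neither the sample size nor the number of base learner calls has to depend on the size of the margin. For polynomial bounds, the price is a factor of $\sqrt d$ in precision, up to logarithms, and no learner can avoid it. Exact fits incur no such loss.

Two quantitative gaps remain. We have not determined the optimal degree of the polynomial in Corollary 1. For $1\ll K\ll\sqrt d$, our lower and upper bounds on the logarithm of the sample size scale as $d/K^2$ and $d/K$, respectively, up to logarithmic factors.
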